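# Superlinear convergence and sharp local rates for a regularized DIIS method in Hilbert space

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the DIIS method (Anderson acceleration) for an equation $g(x)=0$ in a real Hilbert space, near a root at which the Jacobian $J$ is invertible and $g'$ satisfies a Lipschitz condition. We regularize the method by a higher-order shift of the diagonal of the DIIS matrix and by a safeguard against stagnation. It keeps the full history and evaluates $g$ once per step. If $0$ lies in the unbounded component of the resolvent set of $J$, every run started close to the root is exactly a GMRES run for a small compact perturbation of $J\oplus I$. This yields an estimate of Rohwedder–Schneider type, with a worst-case GMRES factor, that has no additive error terms and needs no contraction, linear independence or restart hypothesis. The asymptotic q-factor of the residuals is at most the essential norm of $I-J$. If $I-J$ is compact, convergence is q-superlinear, and for regularly decaying singular values the residuals are bounded, to leading order, by their product. These rates cannot be improved by any Krylov-type iteration. For unregularized DIIS, we disprove a conjecture of Rohwedder and Schneider and prove a corrected form of it under their independence hypothesis.

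**Mathematics Subject Classification.** 65J15; 65B99; 65F10.

**Keywords.** DIIS, Anderson acceleration, GMRES, superlinear convergence, essential norm.

## 1. Introduction

Pulay's DIIS method [13], also known as Anderson acceleration [1], is a standard tool of electronic structure calculation. It solves $g(x^*)=0$ by recombining steps of the basic iteration $x\mapsto x-g(x)$. With $g_i=g(x_i)$, it sets

$$x_{n+1}=\sum_{i=\ell}^n c_i(x_i-g_i),\qquad c=\operatorname{argmin}\Big\{\Big\|\sum_{i=\ell}^n c_ig_i\Big\| \;:\; \sum_{i=\ell}^n c_i=1\Big\}. \tag{1.1}$$

We call this *plain* DIIS. For linear equations it is essentially GMRES [15, 20].

Let $J=g'(x^*)$. Rohwedder and Schneider [15, Theorems 5.2 and 5.4] proved local linear convergence of plain DIIS, together with the refined estimate

$$\|g_{n+1}\|\le c_1\|g_n\|^2+c_2\,d_{n-\ell}\|g_\ell\|+c_3\|g_\ell\|^2 . \tag{1.2}$$

Here $d_{n-\ell}$ is the residual reduction of DIIS/GMRES on a linearized equation. They assume that $\|I-J^{-1}\|$ is small, that the stored residual differences are uniformly independent, and that the method was restarted at $x_\ell$ with nothing discarded since. The last term in (1.2) does not decay with $n$, and they conjectured that it can be replaced by $c_3\|g_\ell\|\|g_n\|$. They also asked for a rigorous treatment of almost dependent iterates that leads to q-superlinear convergence [15, Section 3.3].

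Several results have appeared since. Toth and Kelley [19] prove r-linear convergence for contractions if the coefficients stay bounded. Pollock and Rebholz [12] give one-step bounds in terms of the gain of the least squares step, which is known only a posteriori. Chupin, Dupuy, Legendre and Séré [2] remove the a posteriori hypotheses by restarting or adapting the depth, and obtain superlinear rates for contractive iterations in $\mathbb R^D$. Ye et al. [22] obtain $D$-step super-quadratic convergence for another variant in $\mathbb R^D$. Wei et al. [21] compare the restarted method with GMRES for positive definite $J$, again with a remainder quadratic in the error at the last restart. For bounded windows, Lerman and Zhang [8] and Quartz, Liu and De Sterck [14] prove linear rates below $\|I-J\|<1$ under polynomial conditions on $J$. To our knowledge, no DIIS method has been shown to converge q-superlinearly in infinite dimensions, as Broyden's method does [5].

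In this paper we change the least squares problem in (1.1) by terms of higher order (Section 2). We assume that $J$ is invertible, that $g'$ satisfies a Lipschitz condition at $x^*$, and that $0$ lies in the unbounded component of the resolvent set of $J$. The last condition is automatic if $I-J$ is compact or $J$ is self-adjoint. In Section 3 we show that, near $x^*$, the regularized method *is* GMRES for a compact perturbation of $J\oplus I$. Section 4 collects upper and lower bounds for linear problems. In Section 5 we deduce the following for starting values close to $x^*$.

- For all $\ell\le n$ we have $\|g_{n+1}\|\le C\,d_{n-\ell}(\Omega)\|g_\ell\|$, where $d_k(\Omega)$ is the worst-case GMRES factor of a prescribed neighbourhood $\Omega$ of $\operatorname{spec}(J)\cup\{1\}$ (Theorem 5.1).
- The asymptotic one-step and multi-step factors are bounded by essential norms. In particular, convergence is q-superlinear whenever $I-J$ is compact, however large its norm (Theorem 5.2).
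- In the compact case, with regularly decaying singular values, $\|g_n\|$ is bounded to leading order by the product of the $n$ largest singular values of $I-J$ (Theorem 5.3).

Theorem 4.2 shows that these rates are optimal and that the spectral condition is necessary. In Section 5.3 we return to plain DIIS. The conjecture of [15] is false, but it becomes true if the GMRES factor is taken for a secant Jacobian at distance $O(\|g_\ell\|)$ from $J$.

## 2. Notations and basic facts

### 2.1. Assumptions

Let $V$ be a real Hilbert space of finite or infinite dimension. Spectra refer to its complexification. We write $\Pi_k$ for the real polynomials $p$ of degree at most $k$ with $p(0)=1$.

For a bounded operator $T$, the singular values are $s_j(T)=\inf\{\|T-F\|:\operatorname{rank}F<j\}$. They satisfy $s_{i+j-1}(S+T)\le s_i(S)+s_j(T)$. The essential norm $\|T\|_e$ is the distance from $T$ to the compact operators. It vanishes in finite dimensions, and otherwise

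$$\|T\|_e=\sup\big\{\limsup_i\|Tv_i\| \;:\; \|v_i\|=1,\ v_i\rightharpoonup0\big\}. \tag{2.1}$$

**Assumptions and Notations 2.1.** *The map $g$, with values in $V$, is differentiable on a ball $B_r\subset V$ of radius $r$ around a root $x^*$. The Jacobian $J=g'(x^*)$ has a bounded inverse, and $\|g'(x)-J\|\le K\|x-x^*\|$ on $B_r$. We put*

$$M=I-J,\qquad \gamma=\|J^{-1}\|,\qquad \eta(x)=g(x)-J(x-x^*),$$

*and we shrink $r$ so that $K\gamma r\le1/2$.*

These assumptions are in force throughout. For $x,x'\in B_r$ the mean value inequality gives

$$\|g(x)-g(x')-J(x-x')\|\le K\max\{\|x-x^*\|,\|x'-x^*\|\}\,\|x-x'\|\le\tfrac12\|J(x-x')\|. \tag{2.2}$$

In particular,

$$\tfrac12\|J(x-x^*)\|\le\|g(x)\|\le\tfrac32\|J(x-x^*)\|,\qquad \|\eta(x)\|\le4K\gamma^2\|g(x)\|^2. \tag{2.3}$$

Constants $C$ and $\epsilon$ depend only on $J$, $K$, $r$ and on parameters named in the statement. They never depend on $n$ or $x_0$. We put

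$$\chi_k=\inf_{p\in\Pi_k}\|p(J)\|_e,\qquad \chi=\inf_{k\ge1}\chi_k^{1/k}=\lim_{k\to\infty}\chi_k^{1/k}.$$

The limit exists because $\chi_{k+l}\le\chi_k\chi_l$. The following facts are classical, cf. [11].

**Lemma 2.2.** *(The spectral condition) The following are equivalent:*

**(S)** *$0$ lies in the unbounded component of $\mathbb C\setminus\operatorname{spec}(J)$.*

**(S′)** *$\|p(J)\|<1$ for some real polynomial $p$ with $p(0)=1$.*

**(S″)** *$\chi<1$.*

*They hold if $\|M\|_e<1$, and also if $J$ is self-adjoint.*

*Proof.* By the spectral radius formula, (S′) is equivalent to the existence of such a $p$ with $|p|<1$ on $\operatorname{spec}(J)$. This implies (S) by the maximum principle. Conversely, it follows from (S) by Runge's theorem, after replacing $p(z)$ by $(p(z)+\overline{p(\bar z)})/2$.

Clearly (S′) implies (S″). If $\|p(J)\|_e<\rho<1$ with $p(0)=1$, then by Fredholm theory only finitely many $z\in\operatorname{spec}(J)$ satisfy $|p(z)|\ge\rho$. They are nonzero, so some real polynomial $q$ with $q(0)=1$ vanishes at all of them. Then $|qp^s|<1$ on $\operatorname{spec}(J)$ for large $s$, which gives (S′).

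The last assertion follows from (S″) and (S), respectively. □

### 2.2. The regularized method

We replace the DIIS matrix $(\langle g_i,g_j\rangle)$ by the positive definite matrix

$$\mathbf B_{ij}=\langle g_i,g_j\rangle+\delta_{ij}\|g_i\|^{10/3},$$

and write $|c|^2=c^T\mathbf Bc$. Coefficient vectors are padded with zeros where necessary.

---

**Figure 1: The regularized DIIS algorithm.** Given $x_0$, loop over $n=0,1,\dots$:

1. Evaluate $g_n=g(x_n)$, and stop if $g_n=0$.
2. Compute the minimizer $\bar c^{(n)}$ of $|c|$ over $c\in\mathbb R^{n+1}$ with $\sum_ic_i=1$. Put $\mu_n=|\bar c^{(n)}|$.
3. If $n=0$, put $c^{(0)}=\bar c^{(0)}$. Otherwise write $\bar c^{(n)}=\bar c^{(n-1)}+\beta_nu^{(n)}$ with $\beta_n\ge0$. Here $u^{(n)}\in\mathbb R^{n+1}$ has sum zero, satisfies $|u^{(n)}|=1$, and is $\mathbf B$-orthogonal to all vectors of sum zero in $\mathbb R^n$. Put
$$c^{(n)}=\bar c^{(n-1)}+b_nu^{(n)},\qquad b_n=\max\{\beta_n,\ \mu_{n-1}^{4/3}\}.$$
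4. Set $x_{n+1}=\sum_{i=0}^nc_i^{(n)}(x_i-g_i)$.

---

The decomposition in step 3 exists by the normal equations. If $\beta_n=0$, either sign of $u^{(n)}$ may be taken. Step 3 leaves the minimizer unchanged unless the least squares step nearly stagnates.

If the algorithm stops at the root, the estimates below hold up to that index, with the same proofs. Asymptotic statements refer to runs that do not stop.

## 3. Equivalence of regularized DIIS to a GMRES procedure

### 3.1. Rewriting the method in an extended space

For an operator $A$ and a vector $R_0$, the *$n$-th GMRES residual* is the element of least norm in $\{p(A)R_0:p\in\Pi_n\}$.

**Definition 3.1.** *(Extended residuals) Let $\mathcal V=V\oplus\ell^2$, and let $e_0,e_1,\dots$ be the standard basis of $\ell^2$. Put*

$$R_i=(g_i,\ \|g_i\|^{5/3}e_i),\qquad \mathcal J_0=J\oplus I,\qquad \mathcal M_0=I-\mathcal J_0=M\oplus0.$$

*Let $\mathcal A_n$ be the affine hull of $R_0,\dots,R_n$, and let*

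$$\bar R_n=\sum_i\bar c^{(n)}_iR_i,\qquad Z_n=\sum_ic^{(n)}_iR_i,\qquad U_n=\sum_iu^{(n)}_iR_i.$$

*Finally, put $t_n=b_n-\beta_n$ for $n\ge1$, $t_0=0$, and $\mu_{-1}=\mu_0$.*

The $R_i$ are linearly independent, and their Gram matrix is $\mathbf B$. Hence $\bar R_n$ is the element of least norm in $\mathcal A_n$, and its norm is $\mu_n>0$. The vectors $U_1,\dots,U_n$ are orthonormal and orthogonal to $\bar R_n$. For $n\ge1$,

$$\bar R_n=\bar R_{n-1}+\beta_nU_n,\qquad \mu_{n-1}^2=\mu_n^2+\beta_n^2,\qquad Z_n=\bar R_n+t_nU_n. \tag{3.1}$$

Moreover,

$$\mu_n\le\|R_n\|\le(1+\|g_n\|^{2/3})\|g_n\|. \tag{3.2}$$

**Theorem 3.2.** *(Equivalence to GMRES) Assume (S). There are $\epsilon,C>0$ and $m\in\mathbb N$ such that, for $\|x_0-x^*\|\le\epsilon$, all iterates of Figure 1 lie in $B_r$ and the following holds.*

*(i) For all $n$, we have $\mu_{n+m}\le\mu_n/2$ and $\|g_{n+1}\|\le C\mu_n$. In particular, $x_n\to x^*$ r-linearly.*

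*(ii) There is a compact operator $\mathcal E$ on $\mathcal V$, depending on $x_0$, with*

$$s_{2k+1}(\mathcal E)\le C\mu_{k-1}^{1/3}\qquad(k\ge0), \tag{3.3}$$

*such that $\mathcal J=\mathcal J_0-\mathcal E$ satisfies $\|\mathcal J^{-1}\|\le C$ and, for all $n$,*

$$R_{n+1}=(I-\mathcal J)Z_n,\qquad \mathcal A_n=\{p(\mathcal J)R_0:p\in\Pi_n\}. \tag{3.4}$$

*Thus $\bar R_n$ is the $n$-th GMRES residual for $\mathcal J$ and $R_0$.*

We prepare the proof with two lemmas. The first is the usual link between DIIS and Krylov spaces, cf. [15, 20].

**Lemma 3.3.** *Let $R_0,\dots,R_{N+1}$ be affinely independent vectors, and let $\mathcal A_n$ be the affine hull of $R_0,\dots,R_n$. Suppose that $A$ is linear and that $R_{n+1}=(I-A)Z_n$ with $Z_n\in\mathcal A_n$ for all $n\le N$. Then $\mathcal A_n=\{p(A)R_0:p\in\Pi_n\}$ for $n\le N+1$.*

*Proof.* By induction, $\mathcal A_n$ is contained in the right-hand side, which is an affine space of dimension at most $n$. Since $\dim\mathcal A_n=n$, the two coincide. □

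The second lemma shows that step 3 makes the vectors $Z_n$ quantitatively independent.

**Lemma 3.4.** *Let $\mu_0\le1/8$, and let $g_0,\dots,g_N$ be nonzero.*

*(i) For $n\le N$, we have $t_n\le2\mu_n^{4/3}\le\mu_n$.*

*(ii) If $v=\sum_{n=0}^Na_nZ_n$ and $S_n=a_0+\dots+a_n$, then*

$$|S_n|\le\mu_n^{-2}\Big(\sum_{k=n}^N\mu_k^{4/3}\Big)^{1/2}\|v\|\qquad(0\le n\le N).$$

*Proof.* (i) If $t_n>0$, then $\beta_n<\mu_{n-1}^{4/3}\le\mu_{n-1}/2$. Hence $\mu_n^2\ge\frac34\mu_{n-1}^2$, and so $t_n\le\mu_{n-1}^{4/3}\le2\mu_n^{4/3}$. The second inequality follows from $\mu_n\le1/8$.

(ii) By (3.1), $Z_n=\bar R_N-\sum_{j=n+1}^N\beta_jU_j+t_nU_n$. The coordinates of $v$ in the orthonormal system $U_1,\dots,U_N,\bar R_N/\mu_N$ are therefore

$$v_j=t_ja_j-\beta_jS_{j-1}=t_jS_j-b_jS_{j-1}\quad(1\le j\le N),\qquad v_{N+1}=\mu_NS_N.$$

Since $\beta_j\le b_j\le\mu_{j-1}$, we have

$$\frac{t_j}{b_j}=1-\frac{\beta_j}{b_j}\le1-\frac{\beta_j^2}{\mu_{j-1}^2}=\frac{\mu_j^2}{\mu_{j-1}^2}.$$

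Together with $b_j\ge\mu_{j-1}^{4/3}$, this gives

$$\mu_{j-1}^2|S_{j-1}|\le\mu_{j-1}^{2/3}|v_j|+\mu_j^2|S_j|,\qquad \mu_N^2|S_N|\le\mu_N^{2/3}|v_{N+1}|.$$

Hence $\mu_n^2|S_n|\le\sum_{k=n}^N\mu_k^{2/3}|v_{k+1}|$, and the Cauchy–Schwarz inequality finishes the proof. □

*Proof of Theorem 3.2.* Take $p$ from (S′) and put $p_*(z)=(1-z)p(z)^s$. For large $s$ we have $\|p_*(\mathcal J_0)\|\le1/4$. Let $m$ be the degree of $p_*$. There is $\delta>0$ such that $\|\mathcal E\|\le\delta$ implies

$$\|p_*(\mathcal J_0-\mathcal E)\|\le\tfrac12,\qquad \|(\mathcal J_0-\mathcal E)^{-1}\|\le2\max\{\gamma,1\}. \tag{3.5}$$

Put $\Lambda=3(\|M\|+1)$. By (2.3) and (3.2), $\mu_0$ is as small as we wish if $\epsilon$ is small. We prove by induction on $N$ that

$$x_j\in B_r\ \text{ and }\ \|g_j\|\le\Lambda\mu_{j-1}\quad(j\le N),\qquad \mu_{j+m}\le\mu_j/2\quad(j+m\le N). \tag{3.6}$$

This is clear for $N=0$, so assume it for some $N$. No constant or smallness condition below depends on $N$. Since $\mu_k$ is nonincreasing and $(1-2^{-1/3})^{-1}<5$,

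$$\sum_{k=n}^N\mu_k^\alpha\le5m\,\mu_n^\alpha\qquad\text{for all }\alpha\ge1/3. \tag{3.7}$$

*Step 1: the next iterate.* Let $\eta_i=\eta(x_i)$, and define operators of rank at most one on $\mathcal V$ by

$$\mathcal N_i(v,\xi)=\big(\xi_i\|g_i\|^{-5/3}\eta_i,\ 0\big),\qquad \mathcal N=\sum_{i=0}^N\mathcal N_i.$$

By (2.3) and (3.6), $\|\mathcal N_i\|\le C\|g_i\|^{1/3}\le C\mu_{i-1}^{1/3}$. By (3.7), $\|\mathcal N\|\le C\mu_0^{1/3}\le1$.

We have $\mathcal NR_i=(\eta_i,0)$ and $J(x_i-g_i-x^*)=Mg_i-\eta_i$. Since the coefficients $c^{(n)}_i$ sum to one, it follows that

$$\big(J(x_{n+1}-x^*),\ 0\big)=(\mathcal M_0-\mathcal N)Z_n\qquad(n\le N). \tag{3.8}$$

Lemma 3.4(i) gives $\|Z_N\|\le2\mu_N$, so $\|J(x_{N+1}-x^*)\|\le2(\|M\|+1)\mu_N$. Thus $x_{N+1}\in B_r$ for small $\epsilon$, and (2.3) gives $\|g_{N+1}\|\le\Lambda\mu_N$. We may assume $g_{N+1}\ne0$.

*Step 2: the perturbation.* By (3.8), for $n\le N$,

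$$R_{n+1}=(\mathcal M_0-\mathcal N)Z_n+W_n,\qquad W_n=\big(\eta_{n+1},\ \|g_{n+1}\|^{5/3}e_{n+1}\big),$$

and $\|W_n\|\le C\mu_n^{5/3}$.

By Lemma 3.4(ii), the vectors $Z_0,\dots,Z_N$ are linearly independent. Let $a_n(\cdot)$ be the coefficient functionals on their span, extended by zero on its orthogonal complement. Since $a_n=S_n-S_{n-1}$ (with $S_{-1}=0$), Lemma 3.4(ii) and (3.7) give

$$\|a_n\|\le2\sqrt{5m}\,\mu_n^{-4/3}.$$

Define

$$\mathcal E=\sum_{n=0}^N\big(a_n(\cdot)\,W_n-\mathcal N_n\big). \tag{3.9}$$

The $n$-th term has rank at most two and norm at most $C\mu_{n-1}^{1/3}$. Hence $\|\mathcal E\|\le C\mu_0^{1/3}\le\delta$. With $\mathcal J=\mathcal J_0-\mathcal E$, we have by construction

$$R_{n+1}=(\mathcal M_0+\mathcal E)Z_n=(I-\mathcal J)Z_n\qquad(n\le N).$$

*Step 3: closing the induction.* Lemma 3.3 gives $\mathcal A_n=\{p(\mathcal J)R_0:p\in\Pi_n\}$ for $n\le N+1$. If $N+1\ge m$, then $p_*(\mathcal J)\bar R_{N+1-m}$ lies in $\mathcal A_{N+1}$. By (3.5), $\mu_{N+1}\le\mu_{N+1-m}/2$. This proves (3.6) for $N+1$, and hence (i).

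*Step 4: the infinite run.* For fixed $n$, the functionals $a_n$ are consistent on the increasing spans of $Z_0,\dots,Z_N$, and their bound does not depend on $N$. They therefore extend to the closed span of all $Z_j$, and by zero to its orthogonal complement. The series (3.9) with $N=\infty$ then converges in norm, and its sum is compact.

The first $k$ terms have total rank at most $2k$. By (3.7), the remaining ones have total norm at most $C\mu_{k-1}^{1/3}$. This is (3.3). The bound on $\mathcal J^{-1}$ follows from (3.5), and (3.4) follows as in Steps 2 and 3. □

### 3.2. Relation to other methods

Enlarging the diagonal of the DIIS matrix is an old practical remedy [3, 6], and Tikhonov regularization of extrapolation is analysed in [16]. Bounding a coefficient away from zero to avoid breakdown is also familiar, see [18] and the Powell-type safeguard in [23]. Reading an inexact Krylov process as an exact one for a perturbed operator is standard in linear algebra [17]. Feng, Laiu and Strohmer [4] use this view for single cycles of the alternating Anderson–Picard method.

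What is specific to Theorem 3.2 is that a single *compact* perturbation represents the entire nonlinear run. The weight $\|g_i\|^{5/3}$ dominates the linearization error $\|g_i\|^2$, and it is itself dominated by the minimal step length $\mu^{4/3}$. Both quotients tend to zero, which makes $\mathcal E$ compact.

If $\|M\|<1$ and $\epsilon$ is small, step 3 never changes the coefficients. Indeed, (3.4) gives $\mu_n\le\|I-\mathcal J\|\,\mu_{n-1}$, so that $\beta_n$ is at least a fixed multiple of $\mu_{n-1}$.

## 4. Linear problems

### 4.1. Upper bounds for GMRES

Part (ii) of the next lemma is Moret's bound [9], and part (i) is a version of the standard weak convergence argument, cf. [9, 11]. We include the short proofs.

**Lemma 4.1.** *Let $A$ be a bounded and boundedly invertible operator on a Hilbert space, and let $T=I-A$. Suppose that the GMRES residuals $\bar R_n$ for $A$ and $R_0$ have norms $\mu_n>0$ that tend to zero.*

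*(i) We have $\bar R_n/\mu_n\rightharpoonup0$, and $\limsup_n\mu_{n+k}/\mu_n\le\|p(A)\|_e$ for every $p\in\Pi_k$.*

*(ii) We have $\mu_n\le\mu_0\prod_{j=1}^ns_j(T)\big(1+\|A^{-1}\|\,s_j(T)\big)$.*

*Proof.* (i) Let $\mathcal Y_n=\operatorname{span}\{AR_0,\dots,A^nR_0\}$. Then $\bar R_n\perp\mathcal Y_n$, and $\bar R_n-\bar R_{n'}\in\mathcal Y_{n'}$ for $n'\ge n$. Since $\bar R_{n'}\to0$, every $\bar R_n$ lies in the closure of $\bigcup_j\mathcal Y_j$. A bounded sequence in this closure that is eventually orthogonal to each $\mathcal Y_j$ is weakly null. Now use $\mu_{n+k}\le\|p(A)\bar R_n\|$ and (2.1).

(ii) Let $\operatorname{vol}$ denote the square root of the Gram determinant. Applying an operator $S$ to $n$ vectors multiplies their volume by at most $s_1(S)\cdots s_n(S)$. Since $\mu_n>0$ and $A$ is invertible, $R_0,\dots,A^nR_0$ are linearly independent. A triangular change of basis gives

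$$w:=\operatorname{vol}(R_0,\dots,A^{n-1}R_0)=\operatorname{vol}(R_0,\dots,T^{n-1}R_0)>0.$$

As $\mu_n=\operatorname{dist}(R_0,\mathcal Y_n)$, we obtain

$$\mu_n=\frac{\operatorname{vol}(R_0,TR_0,\dots,T^nR_0)}{\operatorname{vol}(AR_0,\dots,A^nR_0)}\le\frac{\mu_0\,w\prod_{j\le n}s_j(T)}{w\big/\prod_{j\le n}s_j(A^{-1})}.$$

Finally, $A^{-1}=I+A^{-1}T$ gives $s_j(A^{-1})\le1+\|A^{-1}\|s_j(T)$. □

### 4.2. Lower bounds

We call an iteration *of Krylov type* if $x_n\in x_0+\operatorname{span}\{g_0,\dots,g_{n-1}\}$ for all $n$. This includes DIIS with any rule for coefficients, restarts or discarding. For $g(x)=J(x-x^*)$, such an iteration has $g_n=p(J)g_0$ with $p\in\Pi_n$.

Statements like (i) below go back to Müller [10] for complex Banach spaces. We give a direct proof in our setting, using the determinant argument of Kiefer and Wolfowitz [7]. The shift in (ii) is a standard example.

**Theorem 4.2.** *(Lower bounds) Let $g(x)=J(x-x^*)$, and consider any iteration of Krylov type.*

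*(i) For every boundedly invertible $J$, there is a dense set of starting values for which $\limsup_n\|g_n\|^{1/n}\ge\chi$. In particular, if (S) fails, the iteration does not converge r-linearly from all points of any neighbourhood of $x^*$.*

*(ii) Let $\sigma_1\ge\sigma_2\ge\dots>0$ with $\lim\sigma_j<1$. On $V=\ell^2$, let $Me_{j-1}=\sigma_je_j$. Then $s_j(M)=\sigma_j$, $\|M\|_e=\lim\sigma_j$, and $J=I-M$ is invertible and satisfies (S). If $g_0$ is a multiple of $e_0$, then for all large $n$,*

$$\|g_n\|\ge\frac{\sigma_1\cdots\sigma_n}{\sqrt{n+1}}\,\|g_0\|.$$

*Proof.* (i) We may assume $\chi>0$. Then $q(J)$ is not compact for any nonzero real polynomial $q$. Otherwise we could divide out a power of $J$ and normalize to obtain $\chi_k=0$ for some $k$.

Fix $k\ge1$. For $v\in V$, let $G_v$ be the quadratic form $q\mapsto\|q(J)v\|^2$ on the real polynomials of degree at most $k$. Let $\mathcal G$ be the set of limits of $G_{v_i}$ along weakly null sequences of unit vectors. It is bounded, and by (2.1),

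$$\sup_{G\in\mathcal G}G(q)=\|q(J)\|_e^2 .$$

The set $\mathcal G$ is convex. Indeed, given two such sequences $v_i$ and $w_i$, pass to a subsequence of $w_i$ so that $\langle J^av_i,J^bw_i\rangle\to0$ for $a,b\le k$, and normalize $\sqrt\theta\,v_i+\sqrt{1-\theta}\,w_i$. The supremum above is positive for $q\ne0$, so convexity shows that an element of $\mathcal G$ with smallest kernel is positive definite.

Let $G_*$ maximize the determinant on the closure of $\mathcal G$. For $G\in\mathcal G$, differentiating $\log\det((1-\theta)G_*+\theta G)$ at $\theta=0$ gives $\operatorname{tr}(G_*^{-1}G)\le k+1$. Hence $G\le(k+1)G_*$, and therefore

$$G_*(p)\ge\frac{\chi_k^2}{k+1}\qquad(p\in\Pi_k).$$

Choose $G\in\mathcal G$ with $G-G_*/2$ positive definite, and a sequence $v_i$ that produces it. For every $u\in V$ we have $G_{u+v_i/k}\to G_u+G/k^2$. Thus the open set

$$O_k=\{v: G_v-G_*/(2k^2)\text{ is positive definite}\}$$

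meets every closed ball of radius $1/k$. By Baire's theorem, the vectors lying in infinitely many $O_k$ are dense. If $g_0$ is such a vector, then $\|g_k\|^2\ge\chi^{2k}/(2k^2(k+1))$ for infinitely many $k$. This proves the first claim, and the second follows from Lemma 2.2.

(ii) The assertions on $M$ are immediate, its spectral radius being $\lim\sigma_j$. Put $\pi_j=\sigma_1\cdots\sigma_j$ and $\pi_0=1$. Then $g_n=\pm\|g_0\|\sum_{j\le n}\alpha_j\pi_je_j$ with $\sum_j\alpha_j=1$. By Cauchy–Schwarz,

$$\|g_n\|\ge\|g_0\|\Big(\sum_{j\le n}\pi_j^{-2}\Big)^{-1/2}.$$

For large $n$ we have $\min_{j\le n}\pi_j=\pi_n$, which gives the claim. □

## 5. Convergence analysis

In Sections 5.1 and 5.2, the $x_n$ are the iterates of Figure 1. We write $\mathcal M=I-\mathcal J=\mathcal M_0+\mathcal E$, with $\mathcal J$ and $\mathcal E$ from Theorem 3.2.

### 5.1. A refined estimate without additive terms

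For a bounded set $\Omega\subset\mathbb C$, put $d_k(\Omega)=\inf_{p\in\Pi_k}\sup_\Omega|p|$.

**Theorem 5.1.** *(Refined estimate) Assume (S), and let $\Omega$ be a bounded open neighbourhood of $\operatorname{spec}(J)\cup\{1\}$. There are $\epsilon,C>0$ such that, for $\|x_0-x^*\|\le\epsilon$ and all $0\le\ell\le n$,*

$$\|g_{n+1}\|\le C\,d_{n-\ell}(\Omega)\,\|g_\ell\|. \tag{5.1}$$

*Moreover, for all $n$,*

$$\|g_{n+1}\|\le\big(\|M\|+C\|g_0\|^{1/3}\big)\|g_n\|. \tag{5.2}$$

*Proof.* Let $p\in\Pi_{n-\ell}$. By (3.4), $p(\mathcal J)R_\ell\in\mathcal A_n$. Hence, by Theorem 3.2(i) and (3.2),

$$\|g_{n+1}\|\le C\mu_n\le C\|p(\mathcal J)\|\,\|g_\ell\|.$$

Choose an open set $\Omega'\supset\operatorname{spec}(\mathcal J_0)=\operatorname{spec}(J)\cup\{1\}$ with closure in $\Omega$, and a contour in $\Omega$ surrounding this closure. The resolvent of $\mathcal J_0$ is bounded outside $\Omega'$. Since $\|\mathcal E\|\le C\mu_0^{1/3}$, a Neumann series shows that for small $\epsilon$ the resolvent of $\mathcal J$ exists there and obeys twice that bound. Cauchy's formula gives $\|p(\mathcal J)\|\le C\sup_\Omega|p|$, which proves (5.1).

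For (5.2), combine $\|g_{n+1}\|\le\|R_{n+1}\|\le(\|M\|+\|\mathcal E\|)\|Z_n\|$ with $\|Z_n\|\le(1+2\mu_n^{1/3})\mu_n$, with (3.2), and with $\|g_n\|\le C\|g_0\|$. □

For small $\Omega$, the factors $d_k(\Omega)$ decay geometrically, as the powers of $p_*$ show. In contrast to (1.2), the estimate (5.1) holds from every index $\ell$ and down to arbitrary accuracy. Its factor is a worst-case one, whereas $d_{n-\ell}$ in (1.2) belongs to a particular starting vector. Proposition 5.4 shows that, for plain DIIS, such a change cannot be avoided.

### 5.2. Superlinear convergence

**Theorem 5.2.** *(Asymptotic q-factors) Assume (S), and let $\|x_0-x^*\|\le\epsilon$ with $\epsilon$ from Theorem 3.2. For every $k\ge0$ and every $p\in\Pi_k$,*

$$\limsup_{n\to\infty}\frac{\|g_{n+k+1}\|}{\|g_n\|}\le\|M\|_e\,\max\{\|p(J)\|_e,\ |p(1)|\}. \tag{5.3}$$

*In particular:*

*(i) $\limsup_n\|g_{n+1}\|/\|g_n\|\le\|I-J\|_e$.*

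*(ii) If $I-J$ is compact, then (S) holds automatically and convergence is q-superlinear:*

$$\frac{\|x_{n+1}-x^*\|}{\|x_n-x^*\|}\to0 .$$

*(iii) If $p(J)$ is compact for some $p\in\Pi_k$, then $\|x_{n+k+2}-x^*\|/\|x_n-x^*\|\to0$.*

*(iv) $\limsup_n\|x_n-x^*\|^{1/n}\le\chi$.*

*Proof.* Since $\mathcal E$ is compact, so is $p(\mathcal J)-p(\mathcal J_0)$. As $p(\mathcal J_0)=p(J)\oplus p(1)I$, we get

$$\|\mathcal M\|_e=\|M\|_e,\qquad \|p(\mathcal J)\|_e=\max\{\|p(J)\|_e,|p(1)|\}.$$

By (3.4) and Lemma 3.4(i), $\|g_{n+1}\|\le\|\mathcal M\bar R_n\|+C\mu_n^{4/3}$. Lemma 4.1(i), applied to $\mathcal J$, together with (2.1) now gives

$$\limsup_n\frac{\|g_{n+1}\|}{\mu_n}\le\|M\|_e,\qquad \limsup_n\frac{\mu_{n+k}}{\mu_n}\le\|p(\mathcal J)\|_e .$$

By (3.2), $\limsup_n\mu_n/\|g_n\|\le1$. Multiplying these three bounds, the first taken at index $n+k$, proves (5.3).

The choice $k=0$ gives (i). Then (ii) follows from Lemma 2.2 and (2.3). Applying (5.3) to $(1-z)p(z)$ with $p\in\Pi_k$ gives

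$$\limsup_n\frac{\|g_{n+k+2}\|}{\|g_n\|}\le\|M\|_e^2\,\chi_k .$$

This proves (iii). It also shows that $\limsup_n\|g_n\|^{1/n}\le(\|M\|_e^2\chi_k)^{1/(k+2)}$, and $k\to\infty$ gives (iv). □

One radius $\epsilon$ serves for all $k$ and $p$. In finite dimensions, (ii) applies to every nonsingular Jacobian. If $J$ is self-adjoint with essential spectrum in $[a,b]\subset(0,\infty)$, then (iv) gives the Chebyshev factor $(\sqrt{b/a}-1)/(\sqrt{b/a}+1)$, whatever the size and sign of the remaining eigenvalues.

By Theorem 4.2(i), no iteration of Krylov type can guarantee a smaller factor than (iv), for any $J$. Theorem 4.2(ii) with constant $\sigma_j=\sigma$ shows that (i) is attained, and so is (5.3) for $p=(1-z)^k$.

We next quantify (ii). Bounds in terms of essential norms and singular values were obtained for Broyden-like methods by Griewank [5], whose results served as a model.

**Theorem 5.3.** *(Superlinear rate) Suppose that $s_j(I-J)\le\sigma_j$ for all $j$, where $\sigma_j>0$ is nonincreasing and tends to zero. Put $\lambda_j=\log(1/\sigma_j)$ and $\pi_n=\sigma_1\cdots\sigma_n$. Let $\|x_0-x^*\|\le\epsilon$ with $\epsilon$ from Theorem 3.2.*

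*(i) If $\lambda_n=o(\sqrt n)$, then $\|g_n\|\le e^{o(n)}\,\pi_n$.*

*(ii) If $\lambda_{2n}=O(\lambda_n)$, then $\|g_n\|\le\pi_n^{\,1-o(1)}$.*

*Proof.* In this proof, constants may also depend on the sequence $(\sigma_j)$ and on the run. By (3.3),

$$s_{j+2k}(\mathcal M)\le\kappa_j:=\sigma_j+C_0\mu_{k-1}^{1/3}.$$

Lemma 4.1(ii) therefore gives, for $2k\le n$,

$$\mu_n\le C^{2k}\mu_0\prod_{j=1}^{n-2k}\kappa_j(1+C\kappa_j). \tag{5.4}$$

Suppose that $k=k_n\le n/2$ satisfies

$$C_0\mu_{k-1}^{1/3}\le\sigma_n/n. \tag{5.5}$$

Then $\kappa_j\le(1+1/n)\sigma_j$ for $j\le n$. Also $\sum_{j\le n}\sigma_j=o(n)$ and $\pi_{n-2k}\le\pi_n\sigma_n^{-2k}$. So for large $n$, (5.4) becomes

$$\mu_n\le\pi_n\exp\big(o(n)+Ck\lambda_n\big). \tag{5.6}$$

(i) Since $\mu_k$ decays geometrically, (5.5) holds for some $k=O(\lambda_n+\log n)$, and then $k\lambda_n=o(n)$. The claim follows from (5.6), from $\|g_{n+1}\|\le C\mu_n$, and from $\lambda_{n+1}=o(n)$.

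(ii) The hypothesis implies that $\lambda_n=O(n^{i_0})$ for some $i_0\in\mathbb N$, that $\lambda_n=O(\lambda_{\lfloor\theta n\rfloor})$ for each $\theta>0$, and that $\log(1/\pi_n)\ge cn\lambda_n$ for large $n$. Here and below, $c$ denotes positive constants.

Put $L_n=\log(1/\mu_n)$. We first show that $L_n\ge cn\lambda_n$ for large $n$. Use (5.4) with $k=\lfloor n/4\rfloor$. All factors are bounded, and at least $n/4$ of them have index $j\ge k$. Hence

$$L_n\ge\frac n4\min\{\lambda_k,\ L_{k-1}/3\}-Cn .$$

Consequently, if $L_n\ge c\min\{\lambda_n,n^i\}$ for large $n$ and some $i\ge1$, then for large $n$,

$$L_n\ge c'n\min\{\lambda_n,n^i\}\ge c'\min\{\lambda_n,n^{i+1}\}.$$

The premise holds for $i=1$ by Theorem 3.2(i). After $i_0$ applications we reach $L_n\ge cn\lambda_n$.

Now fix $\theta\in(0,1/2)$. By what we have just shown, $k=\lceil\theta n\rceil$ satisfies (5.5) for large $n$. Then (5.6) gives $\mu_n\le\pi_n^{\,1-C\theta-o(1)}$, with $C$ independent of $\theta$. Since $\theta$ is arbitrary, $\|g_{n+1}\|\le C\mu_n$ and $\lambda_{n+1}=o(\log(1/\pi_n))$, the claim follows. □

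Both bounds are optimal by Theorem 4.2(ii). For example, $\sigma_j=cj^{-a}$ with $a>0$ gives

$$\|g_n\|\le(c+o(1))^n\,(n!)^{-a},$$

and $\sigma_j=e^{-aj}$ gives $\log\|g_n\|\le-(1-o(1))\,an^2/2$. To this order, the nonlinearity costs nothing in the worst case.

### 5.3. Plain DIIS and the conjecture of Rohwedder and Schneider

We now consider (1.1) with a restart at $\ell=0$ and no iterate discarded afterwards. Put $y_i=g_{i+1}-g_i$. The independence hypothesis of [15] at step $n$, written in terms of distances, is that for some $\tau>1$,

$$\operatorname{dist}\big(y_i,\ \operatorname{span}\{y_j:j<n,\ j\ne i\}\big)\ge\|y_i\|/\tau>0\qquad(i<n). \tag{5.7}$$

The factor $d_n$ in (1.2) is defined as follows [15, Definition 5.3]. Apply DIIS to the linear equation $Jz=Jx_n-g_n$, starting at $z_0=x_0$. Then $d_n$ is the ratio of the residual norms at $z_n$ and $z_0$. The conjecture asserts that

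$$\|g_{n+1}\|\le c_1\|g_n\|^2+c_2d_n\|g_0\|+c_3\|g_0\|\|g_n\|. \tag{5.8}$$

**Proposition 5.4.** *(Counterexample) There are quadratic maps on $\mathbb R^2$, with $\|I-J^{-1}\|$ arbitrarily small, for which (5.7) holds at $n=1$ but (5.8) fails for all constants that stay bounded as $x_0\to x^*$.*

*Proof.* Let $g(\xi,\zeta)=(\xi,\ \alpha\zeta+\xi^2)$ with $\alpha>1$ close to $1$. Then $x^*=0$ and $J=\operatorname{diag}(1,\alpha)$. For $x_0=(h,0)$ we find

$$g_0=(h,h^2),\qquad x_1=(0,-h^2),\qquad g_1=(0,-\alpha h^2).$$

Condition (5.7) holds because there is only one difference. The coefficient of $g_0$ in (1.1) is

$$c_0=\frac{\alpha(1+\alpha)h^2}{1+(1+\alpha)^2h^2}.$$

Hence $x_2=(0,\ (\alpha-1-c_0\alpha)h^2)$, and

$$\|g_2\|=\alpha(\alpha-1)h^2+O(h^4).$$

On the other hand, $Jx_1-g_1=0$, and $z_1=x_0-Jx_0=0$ solves the linear equation. Thus $d_1=0$, and the right-hand side of (5.8) is $O(h^3)$. □

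The nonlinearity here creates a direction that the linear run never sees. This can be repaired by passing to a nearby operator. The one-step bound in the next proof is of the type given in [12], and the use of a secant Jacobian follows [4]. The hypothesis $\|M\|<1$ holds whenever $\|I-J^{-1}\|<1/2$.

**Theorem 5.5.** *(The corrected conjecture) Let $\|M\|<1$ and $\tau>1$. There are $\epsilon,C>0$, independent of $n$, with the following property. If $\|x_0-x^*\|\le\epsilon$ and plain DIIS with $\ell=0$ satisfies (5.7) at step $n$, then there is an operator $\tilde J$ with $\|\tilde J-J\|\le C\|g_0\|$ such that*

$$\|g_{n+1}\|\le\|M\|\min_{p\in\Pi_n}\|p(\tilde J)g_0\|+C\|g_0\|\|g_n\|. \tag{5.9}$$

*If (5.7) holds at every step, then for all $k\ge0$,*

$$\limsup_n\frac{\|g_{n+k+1}\|}{\|g_n\|}\le\|M\|_e\,\chi_k .$$

*Proof.* Let $\rho_j=\sum_ic_ig_i$ be the minimal combination at step $j$. By orthogonality, $\|\rho_j\|\le\|g_j\|$ and $\|\rho_j-g_j\|\le\|g_j\|$. Put $q=(1+\|M\|)/2$ and $\Delta_i=x_{i+1}-x_i$.

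Let $j\le n$, and assume inductively that $x_0,\dots,x_j\in B_r$ and $\|g_{i+1}\|\le q\|g_i\|$ for $i<j$. By (2.2) and (2.3),

$$\|J\Delta_i-y_i\|\le4K\gamma^2\|g_i\|\|y_i\|\qquad(i<j).$$

Define $F$ by $Fy_i=J\Delta_i-y_i$ for $i<j$, and by zero on the orthogonal complement of these vectors. By (5.7), the coefficient functional of $y_i$ has norm at most $\tau/\|y_i\|$. So $F$ is a sum of rank-one operators with norms at most $C\|g_i\|$, and $\|F\|\le C\|g_0\|$.

Since $J(\sum_ic_ix_i-x_j)=(I+F)(\rho_j-g_j)$, we obtain

$$J(x_{j+1}-x^*)=M\rho_j-\eta(x_j)+F(\rho_j-g_j).$$

For small $\epsilon$ it follows that $x_{j+1}\in B_r$ and $\|\eta(x_{j+1})\|\le C\|g_j\|^2$. Therefore

$$\|g_{j+1}\|\le\|M\|\|\rho_j\|+C\|g_0\|\|g_j\|\le q\|g_j\|, \tag{5.10}$$

which closes the induction.

Now take $F$ for $j=n$, and put $\tilde J=(I+F)^{-1}J$. Then $\|\tilde J-J\|\le C\|g_0\|$ and $\tilde J\Delta_i=y_i$ for $i<n$. So the affine map $x\mapsto g_0+\tilde J(x-x_0)$ agrees with $g$ at $x_0,\dots,x_n$. This gives $g_{j+1}=(I-\tilde J)\rho_j$ for $j<n$. By Lemma 3.3, $\rho_n$ is the $n$-th GMRES residual for $\tilde J$ and $g_0$. Now (5.9) follows from (5.10).

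If (5.7) holds at every step, the coefficient functionals extend to the closed span of all $y_i$, as in Step 4 of the proof of Theorem 3.2. The series for $F$ then converges in norm. Hence a single $\tilde J$ serves for all $n$, and $\tilde J-J$ is compact. The last claim follows from Lemma 4.1(i), from $g_{n+1}=(I-\tilde J)\rho_n$, and from $\|\rho_n\|\le\|g_n\|$. □

## 6. Concluding remarks

Two modifications of higher order turn nonlinear DIIS, near a regular root satisfying (S), into an exact GMRES process for a compact perturbation of $J\oplus I$. The additive terms and the hypotheses on the history in (1.2) then disappear. The asymptotic rates are bounded in terms of $J$ modulo compact operators, and condition (S) is exactly what a Krylov-type method needs for local r-linear convergence.

The results are local and assume exact arithmetic. Theorems 5.1–5.3 concern the regularized method with full history. For plain DIIS we have proved only Theorem 5.5, which retains the independence hypothesis (5.7) and a contraction assumption. It remains open whether a rule that discards iterates, without regularization, achieves the rates of Theorems 5.2 and 5.3.
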